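# Swap Regret in Strategic Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Shi (2025) showed that a trader building a position under temporary and permanent market impact can learn no-regret schedules in polynomially many rounds. For swap regret, the guarantee behind correlated equilibrium, their bound is exponential in $1/\varepsilon$. We ask how far it can be improved against adversarial opponents with bounded order flow, where $\varepsilon$ is measured relative to the scale of costs.

Suppose the market impact coefficient satisfies $0<\kappa<2$, the trader's own trading limits are slack, and the horizon is long. We prove that the number of rounds needed is then $\exp(\tilde\Theta(\varepsilon^{-1/6}))$. Suppose instead that all players share one trading limit and the trader's target is at most half of its capacity. Then for every fixed $\kappa>0$ and long horizons, the number lies between $\exp(\Omega(\varepsilon^{-1/4}))$ and $\exp(\tilde O(\varepsilon^{-1/3}))$.

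The lower bounds use oblivious opponents who trade only round trips. The upper bounds come from a new calibrated forecaster for price paths. They count rounds and are not computationally efficient.

## 1 Introduction

A trading desk that executes similar orders every day can audit itself in two ways. It can ask whether one fixed schedule would have been cheaper overall. It can also take each schedule it used, and ask whether another would have been cheaper on exactly those days. The first audit measures external regret and the second measures swap regret. Traders who all pass the second audit are jointly playing an approximate correlated equilibrium.

Kearns and Shi [12] study both audits in a whole-share version of Chriss' position-building game [2]. They obtain polynomial bounds for external regret. For swap regret they apply a general reduction [3, 14] that takes $\exp(\tilde O(1/\varepsilon))$ rounds, and they observe slow convergence in experiments.

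The trading game has structure that a general reduction cannot see. Under permanent impact, prices follow the opponents' accumulated position, which can change only gradually. We show that this structure lowers the exponent considerably, but that the dependence on accuracy remains exponential. Our results are as follows, with $R$ denoting the number of rounds.

- We give a forecaster that is calibrated against any known strategy of the opponents. For fixed $\kappa>0$ and long horizons, its relative error on price paths is $\log^{-3}R$, up to powers of $\log\log R$. For arbitrary bounded vectors in high dimension, the optimal rate is $\log^{-1}R$ (Sections 3 and 4).
- We construct two oblivious trading environments that force large swap regret (Section 5).
- For $\kappa<2$ and slack limits, these bounds determine the minimax swap regret up to powers of $\log\log R$. This holds when the horizon is at least a constant times $\log^2R$ and rounding to whole shares is negligible. For fixed $0<\kappa<2$ and long horizons, the round complexity is $\exp(\tilde\Theta(\varepsilon^{-1/6}))$ (Section 6).
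- Under common limits, with fixed $\kappa>0$, a target of at most half of capacity, and long horizons, the exponent of $1/\varepsilon$ can be lowered from $1$ to $1/3$ but not below $1/4$. We do not close this gap (Section 6).

The exponent $1/6$ has a short explanation. There are $L\approx\log R$ time scales on which the opponents can change their behavior. To defeat a forecaster on all of them, they need about $L^2$ independent price patterns. Fitting that many into the horizon leaves each pattern a $1/L^2$ fraction of the full price range. The unavoidable forecast error is a $1/L$ fraction of this, and a trader with slack limits pays its square, $1/L^6$.

### 1.1 Related Work

We use the model of Kearns and Shi [12]. Hossain et al. [10] study a divisible version with private information, focusing on Bayesian Nash equilibria and convergence to them. We know of no earlier swap regret lower bound for the trading game.

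The reduction of Blum and Mansour [1] is polynomial in the number of actions, which here is exponential in the horizon. Dagan et al. [3] and Peng and Rubinstein [14] avoid this dependence at the price of $\exp(\tilde O(1/\varepsilon))$ rounds. They also prove lower bounds using adversaries that change on many time scales. Daskalakis et al. [4] prove a lower bound of $\exp(\Omega(\min\{m^{1/14},\varepsilon^{-1/6}\}))$ for extensive-form games of size $m$; their exponent $1/6$ arises differently from ours. We borrow the multiscale adversary from these papers, and the idea of attaching a time to each action from [4].

Best responding to calibrated forecasts controls swap regret [8]. Grid-based forecasters need exponentially many rounds in the dimension (see [6]), while tree-based forecasters avoid this [13, 5]. The work closest to our upper bound is that of Fishelson and Mohri [7], whose harmonic weights give Euclidean calibration error of order $1/\log R$. Sharp lower bounds in high dimension appear in [15]. Applied to trading, that rate gives exponent $1/2$ under slack limits and $1$ under common limits, where we obtain $1/6$ and $1/3$.

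Our proof also uses Hart's minimax approach to calibration [9], the diminishing entropy increments of independent sums [11], and a log-determinant bound familiar from kernel bandits [16].

## 2 Model and Preliminaries

**The trading game.** A trader must acquire $V$ shares in $T$ periods, trading at most $\theta$ shares per period. Its set of schedules, assumed nonempty, is
$$\mathcal A=\Big\{x\in\mathbb Z^T:\ |x_t|\le\theta,\ \sum_t x_t=V\Big\}.$$
The opponents' combined order flow is a vector $y\in\mathbb Z^T$ with $|y_t|\le W$. Both $\theta$ and $W$ are positive integers. For a market impact coefficient $\kappa\ge0$, the trader pays
$$\sum_t x_t\Big(x_t+y_t+\kappa\sum_{u<t}(x_u+y_u)\Big).$$

**Definition 2.1 (Price Path).** The price path of a flow $y$ is $p_t=y_t+\kappa\sum_{u<t}y_u$. It satisfies $|p_t|\le P$, where $P=W(1+\kappa T)$.

Let $\alpha=1-\kappa/2$, the weight of the potential game in the decomposition of [12]. Since $2\sum_{u<t}x_ux_t=V^2-\|x\|^2$, the cost equals
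$$c(x,p)=\alpha\|x\|^2+\langle x,p\rangle+\kappa V^2/2. \tag{1}$$

**Definition 2.2 (Common and Slack Limits).** The limits are *common* if $W=(n-1)\theta$ for some number of players $n\ge2$. They are *slack* if $\kappa<2$ and $\theta\ge |V|/T+P/\alpha$.

Under slack limits, the trader's own impact restrains it before its limit does.

**Swap regret.** In each of $R$ rounds, the trader and the opponents move simultaneously and then observe each other's moves. Both sides may randomize and adapt. Write $x_r$ and $p_r$ for the schedule and price path in round $r$.

**Definition 2.3 (Minimax Swap Regret).**
$$\mathrm{SR}(R)=\min_{\text{trader}}\ \max_{\text{opponents}}\ \mathbb E\max_{\phi:\mathcal A\to\mathcal A}\frac1R\sum_{r=1}^R\big(c(x_r,p_r)-c(\phi(x_r),p_r)\big).$$

**Notation.** We write
$$L=\lceil\log(R+1)\rceil,\qquad \eta(N)=W\Big(\frac1N+\frac{\kappa T}{N^3}\Big).$$
Here $\log$ is in base two, while entropy and information are in nats. Unmarked norms are Euclidean. The symbols $c_0$ and $C$ denote positive absolute constants that may change between statements.

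## 3 A Calibrated Forecaster

Before seeing the outcome $p_r$, a forecaster assigns round $r$ to a *bin*. Each bin $s$ carries a forecast $a_s$, fixed before the bin is first used. If the bin receives $n_s$ rounds with mean outcome $\bar p_s$, the calibration error is
$$\mathrm{Cal}=\frac1R\sum_s n_s\|\bar p_s-a_s\|^2.$$

**Theorem 3.1.** *Let $N\ge2$ be an integer and let $N^{-2}\le\rho\le1$. Let $\mathcal P$ be a convex subset of a Euclidean unit ball, lying within distance $\rho$ of a subspace of dimension at most $N^2$. Suppose $R\ge\exp(CN\log^7N)$. Against any known randomized adaptive rule generating outcomes in $\mathcal P$, some forecaster achieves $\mathbb E\,\mathrm{Cal}\le(\rho/N)^2$.*

Each forecast is built from randomly chosen past rounds, which we call *tickets*, with at most one for each time scale. To make the forecast come true, we exchange every ticket for a future round. An exchange changes the sum of the tickets. We offset the change by redrawing the tickets of coarser scales, together with a little Gaussian noise.

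A sum of about $N$ coarse tickets carries about $N^2$ nats, so one additional summand reveals only about $N$ nats. This information is spread over more than $N$ finer scales. At a typical scale, past and future therefore look alike and the exchange is possible. Coarser tickets receive geometrically smaller weights, so noise alone hides the coarsest ones. In the end, the whole discrepancy has been moved into the noise.

Put $\delta=\rho/N$ and $\tilde p=(1,p)$. For a sufficiently large absolute constant $C_0$, set
$$\lambda=\lceil C_0\log N\rceil,\quad K=2^\lambda,\quad g=N\lambda^4,\quad \ell=2\lambda g,\quad \Lambda=\lambda\ell,\quad \sigma^2=\frac{\delta^2}{\ell\lambda^5}.$$
Constants in $O(\cdot)$ do not depend on $C_0$. Since $\delta\ge N^{-3}$, taking $C_0$ large makes $K$ exceed any fixed polynomial in $N$, $\lambda$ and $1/\delta$.

An *epoch* consists of $S=(2K^3)^\Lambda$ consecutive *leaves* of $K$ rounds each. Its length is $D=KS$. The main step concerns a single epoch in which each outcome is seen before it is assigned.

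**Lemma 3.2.** *There is an online procedure that, for every sequence $p_1,\dots,p_D\in\mathcal P$, does the following.*

- *At the start of leaf $s$, it announces $m_s\in[0,1]$ and $a_s\in\mathcal P$.*
- *On seeing $p_r$, it chooses weights $w_s(r)\ge0$ on the announced leaves, with $\sum_sw_s(r)\le1$.*

*With $e_s=\frac1K\sum_rw_s(r)\tilde p_r-m_s\tilde a_s$, it guarantees*
$$\frac1S\sum_sm_s\ge\frac13,\qquad \frac1S\sum_s\|e_s\|^2=O(\delta^2/\lambda).$$

Subsections 3.1–3.3 prove the lemma, and Subsection 3.4 deduces the theorem. In the proof of the lemma, the outcome sequence is fixed and all randomness is auxiliary.

### 3.1 Tickets and Masks

**Windows.** A $0$-window is a leaf. For each *level* $j=1,\dots,\Lambda$, a $j$-cell consists of two consecutive $(j-1)$-windows, called its early and late halves. A $j$-window consists of $K^3$ consecutive $j$-cells. Thus the epoch is one $\Lambda$-window.

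Divide the levels into $\lambda$ consecutive *bands* of $\ell$ levels, with band $1$ the finest. Divide each band into $2\lambda$ *groups* of $g$ levels. Let $\gamma_i=2^{-i}/\ell$, and give each level $j$ of band $i$ the weight $\gamma(j)=\gamma_i$. These weights sum to $1-1/K$.

**Tickets.** Each level will *accept* certain rounds, by a rule given below. The *state* of a leaf consists of the following independent variables.

- For each level $j$ at which the leaf is in the late half of its cell, there is a ticket $\tau_j$, uniform on the early half.
- For each $i\le\lambda$ and $k\le2\lambda$, there is a Gaussian $G_{i,k}\sim\mathcal N(0,\sigma^2I)$ in the space of the vectors $\tilde p$.

Set $Y_j=\tilde p_{\tau_j}$ if the ticket exists and level $j$ accepts round $\tau_j$. Otherwise set $Y_j=0$. The announcement of leaf $s$ is defined by
$$m_s\tilde a_s=\mathbb E\sum_j\gamma(j)Y_j,$$
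with $a_s\in\mathcal P$ arbitrary if $m_s=0$.

The *state above level $j$* consists of the tickets of levels greater than $j$ and all the Gaussians. Its law depends only on the $j$-window $H$ containing the leaf. Call this law $Q_H$.

**Masks.** The masks of band $i$ are
$$Z_{i,k}=G_{i,k}+\gamma_{i+1}\sum_{j\,\in\,\text{group }k\text{ of band }i+1}Y_j\qquad(k\le2\lambda),$$
where the sum is empty for $i=\lambda$. They are independent, and their laws depend only on the current $i\ell$-window. For $k\le\lambda$, the $k$th *signal* of round $r$ in band $i$ is
$$X_k(r)=\big(Z_{i,2k-1}+\gamma_{i+1}\tilde p_r,\ \ Z_{i,2k}+\gamma_{i+1}\tilde p_r\big).$$
Its two components sum to $Z_{i,2k-1}+Z_{i,2k}+\gamma_i\tilde p_r$.

**Acceptance.** We define acceptance from the coarsest band downward. Every round is *eligible* in band $\lambda$. A round is eligible in band $i<\lambda$ if, in every group of band $i+1$, at least $g/4$ levels accept it.

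Fix a level $j$ in band $i$ and a signal index $k$. Let $f_r$ be the density of $X_k(r)$ if $r$ is eligible, and let $f_r=0$ otherwise. For a set $E$ of rounds, put $F_E=\sum_{r\in E}f_r$. Suppose $r$ lies in the $j$-cell $B$ and the $j$-window $H$. Call a signal value $z$ *bad* for $r$ if
$$F_{B\cap[1,r]}(z)>F_{H\cap[1,r]}(z)/K, \tag{2}$$
and *good* otherwise.

Level $j$ *vetoes* an eligible round if one of its $\lambda$ signals is bad with probability greater than $1/2$. It *accepts* a round that is eligible, is not vetoed, and lies in the early half of its cell.

The law of a mask depends only on rounds before its window. Hence acceptance of $r$ depends only on $p_1,\dots,p_r$, and each announcement depends only on earlier rounds.

### 3.2 Vetoes Are Rare

**Lemma 3.3.** *Fix a band $i$ and a signal index $k$. Let $r$ be a uniform round of the epoch and let $J$ be its $i\ell$-window. Let $X=X_k(r)$ if $r$ is eligible, and $X=\bot$ otherwise. Then $I(r;X\mid J)\le13N\lambda$.*

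*Proof.* For a noise vector $Z$ and a measure $\mu$ on rounds of mass at most one, define
$$\mathcal I_Z(\mu)=\min_Q\sum_r\mu(r)\,\mathrm{KL}\big(Z+\gamma_{i+1}\tilde p_r\,\big\|\,Q\big).$$
This is the mass of $\mu$ times the mutual information between a round drawn from the normalized $\mu$ and its noisy outcome. It is monotone, homogeneous and superadditive in $\mu$. Adding independent noise to $Z$ cannot increase it. Taking $Q$ to be the average of the separate minimizers gives
$$\mathcal I_Z\Big(\frac1g\sum_{j=1}^g\mu_j\Big)\le\frac1g\sum_{j=1}^g\mathcal I_Z(\mu_j)+\ln g. \tag{3}$$

Let $\mu_J$ be the uniform distribution on $J$, restricted to eligible rounds without renormalizing. We bound $\mathbb E_J\mathcal I_Z(\mu_J)$ for one mask $Z$. If $i=\lambda$, the mask is Gaussian, and this quantity is at most $\gamma_{\lambda+1}^2/\sigma^2\le1$.

Suppose $i<\lambda$. Let $G$ be the Gaussian part of $Z$, and let $\Sigma$ be the covariance of $Z-G$ given $J$. Its trace is at most $2/\ell$. On the complement of a subspace of dimension at most $N^2+1$, its trace is at most $\rho^2/\ell$. Write $h$ for differential entropy. The Gaussian maximum-entropy bound and Fischer's determinant inequality give
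$$h(Z)-h(G)\le\frac12\ln\det\Big(I+\frac{\Sigma}{\sigma^2}\Big)\le\frac{N^2+1}2\ln\Big(1+\frac2{\ell\sigma^2}\Big)+\frac{\rho^2}{2\ell\sigma^2}\le N^2\lambda^5. \tag{4}$$

Now build $Z$ from $G$ by adding the tickets of its group from coarsest to finest. Let $Z'$ be the partial sum just before level $j$ is added. Its law is the same throughout a $j$-cell. Let $\mu_{E,j}$ be the uniform distribution on a set $E$, restricted to the rounds that level $j$ accepts.

Consider a $j$-cell with early half $E$. For windows in its early half, adding level $j$ changes nothing. For windows in its late half, the entropy increases by
$$I(Y_j;Z'+\gamma_{i+1}Y_j)\ \ge\ \mathcal I_{Z'}(\mu_{E,j})\ \ge\ \mathbb E_{J\subseteq E}\,\mathcal I_{Z'}(\mu_{J,j})\ \ge\ \mathbb E_{J\subseteq E}\,\mathcal I_Z(\mu_{J,j}).$$
The three inequalities drop the unaccepted rounds, use superadditivity, and add the remaining independent noise of window $J$.

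Since $\mu_{J,j}=0$ for windows in late halves, the average entropy increase over the epoch is at least $\mathbb E_J\mathcal I_Z(\mu_{J,j})$. Summing over the group and applying (4),
$$\sum_j\mathbb E_J\mathcal I_Z(\mu_{J,j})\le N^2\lambda^5.$$
Eligibility implies $\mu_J\le\frac4g\sum_j\mu_{J,j}$. By (3),
$$\mathbb E_J\mathcal I_Z(\mu_J)\le4(N\lambda+\ln g).$$

Finally, the two components of a signal are independent given $r$, and eligibility reveals at most $\ln2$ nats. Hence $I(r;X\mid J)\le\ln2+8(N\lambda+\ln g)\le13N\lambda$. ∎

**Lemma 3.4.** *The average of $m_s$ over leaves is at least $1/3$.*

*Proof.* Keep the notation of Lemma 3.3. For a level $j$ in band $i$, let $B_j$ and $H_j$ be the cell and window containing $r$.

Fix a $j$-window $H$ and a signal value $z$. The rounds with $F_{H\cap[1,r]}(z)\le F_H(z)/K$ carry at most a $1/K$ fraction of $F_H(z)$. If $z$ is bad for any other round, then (2) shows that its cell $B$ satisfies
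$$u:=\frac{F_B(z)}{F_H(z)/K^3}>K\ge e^2.$$

The quantity $u$ is the likelihood ratio between the cell and its window. Under the product of the conditional marginals of $B_j$ and $X$ given $H_j$, the nonnegative function $u\ln u-u+1$ has mean $I(B_j;X\mid H_j)$. This function is at least $u$ when $u\ge e^2$. Therefore
$$\Pr[r\text{ is eligible and }X\text{ is bad at level }j]\le\frac1K+I(B_j;X\mid H_j).$$

The windows and cells of the band form a refining chain. By the chain rule, the information terms sum to at most $I(r;X\mid J)$. The displayed probabilities thus sum to at most $14N\lambda$. Markov's inequality and a union bound over signals show that a uniform round receives at most $28N\lambda^2$ vetoes per band in expectation.

Suppose a round is eligible in band $i+1$ but not in band $i$. Then at least one of two events occurs.

- In some group of band $i+1$, it lies in an early half at fewer than $g/3$ levels. These positions are independent fair bits, so this has probability at most $2\lambda e^{-g/18}$.
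- It receives more than $g/12$ vetoes in band $i+1$. This has probability at most $336/\lambda^2$.

Summing over bands, a uniform round is eligible in all of them with probability $1-O(1/\lambda)$. Within each band, the average acceptance probability is therefore at least $1/2-O(1/\lambda)$. Finally,
$$\frac1S\sum_sm_s=\sum_j\gamma(j)\Pr[\text{level }j\text{ accepts }r]\ge\frac13. \qquad\blacksquare$$

### 3.3 Redeeming Tickets

*Proof of Lemma 3.2.* Each leaf processes its levels in increasing order. It skips a level if its current ticket there is missing or unaccepted. Otherwise it either *redeems* the ticket at a future round or *fails* and stops.

**One level.** Fix a level $j$ in band $i$ and a $j$-window $H$. Write $\xi$ for the state above level $j$. Let $\xi_k$ consist of the tickets and Gaussians in masks $Z_{i,2k-1}$ and $Z_{i,2k}$, and let $\xi_{-k}$ be the rest.

Take counting measure on $H$ times $Q_H$. Restrict it to pairs $(r,\xi)$ for which level $j$ accepts $r$ and some signal is good. Call the resulting measure $\nu$. The *label* of such a pair is $(k,X_k(r),\xi_{-k})$, where $k$ is the first good signal.

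For each label, run a first-in, first-out fluid queue. At round $r$, an amount equal to the density of $\nu$ at that round and label joins the queue. As much as possible, up to that same amount, leaves from the fluid that joined in *earlier cells*.

An accepted ticket with no good signal fails. Any other accepted ticket takes a uniform position in the fluid that joined at round $\tau_j$ with its label $(k,z,\xi_{-k})$. If that position leaves at round $r'$, the ticket is redeemed at $r'$. We then redraw $\xi_k$ from its law under $Q_H$, conditioned on $X_k(r')=z$. If the position has not left by the end of $H$, the leaf fails.

This operation has three properties.

**(a)** It preserves $Z_{i,2k-1}+Z_{i,2k}+\gamma_i\tilde p_r$ as $r$ changes from $\tau_j$ to $r'$, because it preserves the signal.

**(b)** It maps $\nu$ to a measure that is at most $\nu$. At each round and label, departures are at most arrivals. Moreover, the redraw uses exactly the conditional law of $\xi_k$ under $\nu$. This is because both the label and the restriction defining $\nu$ depend on $\xi_k$ only through the signal.

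**(c)** Under counting measure times $Q_H$, the failing mass is at most $(\lambda+1)|H|/K$. Indeed, the signals of an accepted round are independent, so all are bad with probability at most $2^{-\lambda}=1/K$. The backlog after a cell is the maximum of the previous backlog and that cell's arrivals. By (2), a cell's arrivals with label $(k,z,\xi_{-k})$ have density at most $F_H(z)/K$ with respect to $dz$ times the law of $\xi_{-k}$. Integrating and summing over $k$ bounds the final backlog by $\lambda|H|/K$.

**All levels.** We claim the following for every level $j$.

> For a uniform leaf in a $j$-window $H$, the law of its state after level $j$, restricted to the event that it has not failed, is at most $Q_H$.

This is immediate for $j=0$. For the inductive step, give every leaf mass $K$. By induction, the surviving leaves in late halves induce a measure on $(\tau_j,\xi)$ bounded by counting measure on the early halves times $Q_H$. Property (b) preserves this bound. The leaves in early halves contribute at most $(|H|/2)Q_H$. Forgetting the round and adding the two contributions proves the claim.

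The same induction shows that the mass redeemed at any one round and level is at most one. By (c), a uniform leaf fails at some level with probability at most $\Lambda(\lambda+1)/K$.

Define
$$w_s(r)=K\sum_j\gamma(j)\Pr[\text{leaf }s\text{ redeems its level-}j\text{ ticket at }r].$$
Then $\sum_sw_s(r)\le1$. A level-$j$ redemption occurs after the leaf's $j$-cell ends, by which time all finer levels have been processed. Thus these weights can be computed online.

**The error.** Let $U_0=\sum_j\gamma(j)Y_j$ in the initial state. Let $U$ be the weighted sum of $\tilde p_r$ over the leaf's redemptions. Both have norm at most $\sqrt2$, and $e_s=\mathbb E[U-U_0]$. Let $G^{\rm start}$ and $G^{\rm end}$ be the initial and final sums of all the Gaussians. If the leaf does not fail, property (a) gives
$$U-U_0=G^{\rm start}-G^{\rm end}.$$

Put $\bar\sigma^2=2\lambda^2\sigma^2$. For any one leaf, the laws of both Gaussian sums, restricted to nonfailure, are at most $S\cdot\mathcal N(0,\bar\sigma^2I)$. For $G^{\rm end}$ this follows from the claim with $j=\Lambda$.

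Any measure of mass $\pi\le1$ with this bound has first moment of norm at most $\bar\sigma\sqrt{2\ln S}$. To see this, let $z$ be its normalized mean. Jensen's inequality gives $\pi e^{\langle u,z\rangle}\le Se^{\bar\sigma^2\|u\|^2/2}$ for every $u$. Taking $u=z/\bar\sigma^2$ yields
$$\|\pi z\|^2\le2\bar\sigma^2\pi^2\ln(S/\pi)\le2\bar\sigma^2\ln S.$$

Consequently,
$$\|e_s\|\le2\bar\sigma\sqrt{2\ln S}+2\sqrt2\,\Pr[s\text{ fails}].$$
Since $\ln S\le3\lambda^2\ell$, we have $\bar\sigma^2\ln S\le6\delta^2/\lambda$. The average failure probability is at most $\delta^2/\lambda$. Squaring and averaging proves the error bound, and Lemma 3.4 gives the bound on $m_s$. ∎

### 3.4 Covering All Rounds

*Proof of Theorem 3.1.* Since $\ln(KD)=O(N\lambda^7)$, we may assume $R\ge KD$. The forecaster knows the conditional mean $\hat p_r\in\mathcal P$ of the next outcome.

Run $\lambda$ copies of Lemma 3.2 on these conditional means. Each copy sees only the rounds offered to it, and restarts after every $D$ of them. A leaf opens a bin with forecast $a_s$ if $m_s\ge1/6$.

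Offer each round to the first copy. A copy assigns an offered round to its open bin $s$ with probability $w_s(r)$, and otherwise passes it to the next copy. Rounds declined by every copy go to one extra bin, with any forecast in $\mathcal P$.

In a completed epoch, the assignment probabilities sum to at least
$$K\sum_{s\text{ open}}(m_s-\|e_s\|)\ge D/8.$$
If $R_q$ rounds reach copy $q$, it follows that $\mathbb ER_{q+1}\le\frac78\mathbb ER_q+D/8$. Hence $\mathbb ER_q\le(7/8)^{q-1}R+D$.

The completed epochs therefore have expected total length $O(R)$. The extra bin and the incomplete epochs receive at most $(7/8)^\lambda R+(\lambda+1)D=O(R\delta^2/\lambda)$ rounds in expectation. Each such round contributes at most $4$ to $R\cdot\mathrm{Cal}$.

For an open bin $s$, let $M_s$ be the sum of $\tilde p_r$ over its assigned rounds, minus the sum of $w_s(r)(1,\hat p_r)$ over the rounds offered to its epoch. This is a sum of martingale differences. The second moment of each is at most twice the probability of assignment to $s$. Hence $\mathbb E\sum_s\|M_s\|^2\le2R$.

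For a bin in a completed epoch, put
$$v_s=n_s(1,\bar p_s)-Km_s(1,a_s)=Ke_s+M_s.$$
Then $n_s\|\bar p_s-a_s\|\le\sqrt2\|v_s\|$. If $n_s\ge K/12$, the bin contributes at most $24\|v_s\|^2/K$ to $R\cdot\mathrm{Cal}$. Otherwise $\|v_s\|\ge K/12$, and the bin contributes at most $4n_s\le48\|v_s\|^2/K$. Summing over bins gives
$$\mathbb E\,\mathrm{Cal}=O(\delta^2/\lambda+1/K)\le\delta^2. \qquad\blacksquare$$

## 4 From Forecasts to Trading Schedules

Price paths are close to step functions, so Theorem 3.1 applies with a small value of $\rho$.

**Theorem 4.1.** *Let $N\ge2$ be an integer and let $R\ge\exp(CN\log^7N)$. For every $\kappa\ge0$,*
$$\mathrm{SR}(R)\le2\theta T\,\eta(N).$$
*If $\kappa<2$, then also*
$$\mathrm{SR}(R)\le T\eta(N)+\frac{T\eta(N)^2}{4\alpha}.$$

*Proof.* Definition 2.3 describes a finite zero-sum game with perfect recall. By the minimax theorem, we may assume that the trader knows the opponents' randomized strategy.

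Partition the periods into at most $N^2$ intervals of length at most $\lceil T/N^2\rceil$. On an interval beginning at $t_0$,
$$\Big|p_t-\kappa\sum_{u<t_0}y_u\Big|\le W(1+\kappa T/N^2).$$
After scaling by $1/(P\sqrt T)$, the convex hull of the price paths satisfies the hypotheses of Theorem 3.1 with
$$\rho=\frac{1+\kappa T/N^2}{1+\kappa T}\in[N^{-2},1].$$
In the original units, $\mathbb E\,\mathrm{Cal}\le T\eta(N)^2$.

In each bin, play a fixed best response $x$ to its forecast $a$. A swap function is constant on the bin, and costs are affine in prices. So it suffices to bound $c(x,\bar p)-c(x+u,\bar p)$ for all $x+u\in\mathcal A$. Put $e=\bar p-a$. Optimality of $x$ bounds this difference by $-\langle u,e\rangle\le2\theta\|e\|_1$.

Now suppose $\alpha>0$. Pair the positive units of $u$ with its negative units. Each pair describes a feasible one-share exchange at $x$, which cannot lower the cost against $a$. Summing these inequalities and using (1),
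$$c(x+u,a)-c(x,a)\ge\alpha\sum_t|u_t|(|u_t|-1).$$
The gain from the deviation is therefore at most
$$\sum_t\big(|u_t||e_t|-\alpha|u_t|(|u_t|-1)\big)\le\|e\|_1+\frac{\|e\|^2}{4\alpha}.$$
By Cauchy–Schwarz, the expected average of $\|e\|_1$ over rounds is at most $T\eta(N)$. Both bounds follow. ∎

## 5 Hard Trading Environments

Our two environments share three ingredients.

**Round trips.** Let $k\ge2$. A *gadget* occupies $4k$ periods. It buys $W$ shares per period for $k$ periods, sells at that rate for $2k$ periods, and buys again for $k$ periods.

Its price path $q$ vanishes outside these periods. The second half of $q$ is the negative of the first, so both $q$ and $\operatorname{sign}(q)$ sum to zero. Its first $k$ prices are $W(1+\kappa(t-1))$. With $P_k=W(1+\kappa k)$, we obtain
$$\|q\|_\infty\le P_k,\qquad \|q\|_1\ge kP_k/2,\qquad \|q\|^2\ge kP_k^2/16. \tag{5}$$

The opponents will trade disjoint gadgets, each multiplied by $0$ or $\pm1$. Under common limits, they can do so by all playing the same legal schedule with target volume zero.

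**Time scales.** Add a dummy round $0$. For each scale $j=0,\dots,L-1$, divide the nonnegative integers into consecutive blocks of length $2^j$. The opponents draw an independent symbol for every block. Write $v_j(r)$ for the symbol of the block containing $r$, and $v_j^+(r)$ for that of the next block. Considering the highest binary digit at which two rounds differ gives:

> (∗) If $0\le s<r\le R$, then at some scale $r$ lies in the block immediately after that of $s$.

Each proof defines a test that a schedule may pass at a time $s\in\{0,\dots,R-1\}$. The *stamp* of a schedule is the first time at which it passes, if there is one. Tests depend only on the schedule and the symbols, so a swap function may use stamps.

**Rounding.** Given a real vector $x$ with integer sum, draw $U$ uniformly from $[0,1)$ and set
$$\hat x_t=\Big\lfloor U+\sum_{u\le t}x_u\Big\rfloor-\Big\lfloor U+\sum_{u<t}x_u\Big\rfloor.$$
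This preserves the sum, the mean and any integer trading limits. It increases the expected squared norm by at most $T/4$. We may use randomized swap functions, since the best deterministic one does at least as well.

### 5.1 The Slack Limit Regime

**Theorem 5.1.** *Suppose the limits are slack and $T\ge256L^2$. Then*
$$\mathrm{SR}(R)\ge c_0\,\frac{T\eta(L)^2}{\alpha}-\frac{\alpha T}4,$$
*even against oblivious opponents.*

At each scale the opponents choose among about $16L$ orthogonal price patterns. Any forecast gives little total weight to the $L$ patterns that come next. Yet by (∗), one of those patterns appears in every future round.

*Proof.* Let $m$ be a power of two with $16L\le m<32L$. Give each scale $m$ gadgets, with $k=\lfloor T/(4Lm)\rfloor\ge2$. Symbols are uniform on $\{1,\dots,m\}$. Symbol $v$ multiplies its scale's gadgets by row $v$ of an $m\times m$ Hadamard matrix.

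Call the resulting price pattern $q_{j,v}$, so that $p_r=\sum_jq_{j,v_j(r)}$. All these patterns are orthogonal. By (5), their common squared norm satisfies
$$A=m\|q\|^2\ge\frac{TP_k^2}{128L}.$$

For a price path $p$ with zero sum, define $x^*(p)=(V/T)\mathbf 1-p/(2\alpha)$. On real schedules of volume $V$, formula (1) equals $\alpha\|x-x^*(p)\|^2$ plus a term independent of $x$.

Let $\mathcal P$ be the convex hull of the possible price paths. Given a schedule $x$, let $x^*(a)$, with $a\in\mathcal P$, be its projection onto $x^*(\mathcal P)$. Projection cannot increase the cost against any $p\in\mathcal P$. Write
$$a=\sum_{j,v}\beta_{j,v}\,q_{j,v},$$
where each $\beta_{j,\cdot}$ is a probability vector. Say that $x$ *passes at $s$* if
$$\sum_j\beta_{j,v_j^+(s)}\le\frac12.$$

If $x$ has no stamp, swap it to $x^*(a)$. If it has stamp $s$, swap it to
$$x^*\Big(a+\frac1{2L}\sum_jq_{j,v_j^+(s)}\Big).$$
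Different scales use disjoint periods. Every coordinate of these real schedules therefore has magnitude at most $|V|/T+P_k/\alpha\le\theta$.

By orthogonality, a schedule with stamp $s$ gains at least
$$\frac A{4\alpha L}\Big(\#\{j:v_j(r)=v_j^+(s)\}-\sum_j\beta_{j,v_j^+(s)}-\frac14\Big)$$
in round $r$. The bracket is always at least $-3/4$. By (∗), it is at least $1/4$ when $s<r$.

The schedule $x_r$ is independent of the symbols $v_j^+(r-1)$, whose blocks begin at round $r$ or later. Its test sum at $r-1$ thus has mean $L/m\le1/16$. By Markov's inequality, it passes at $r-1$ with probability at least $7/8$, and its stamp is then less than $r$. The expected gain in each round is at least
$$\frac A{4\alpha L}\Big(\frac78\cdot\frac14-\frac18\cdot\frac34\Big)=\frac A{32\alpha L}.$$

Rounding costs at most $\alpha T/4$. Finally, $k\ge T/(256L^2)$ gives $P_k/L\ge\eta(L)/256$, which proves the theorem. ∎

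### 5.2 Arbitrary Limits

A trader at its limits may have no room for the preceding deviation. We instead let the opponents leave many gadgets idle. On those gadgets, a deviation can anticipate the opponents' next move without giving up any current gain.

**Theorem 5.2.** *Let $\kappa\ge0$, $|V|\le\theta T/2$ and $T\ge CL^3$. Then*
$$\mathrm{SR}(R)\ge c_0\,\theta TW\Big(\frac1L+\frac{\kappa T}{L^4}\Big)-|\alpha|\theta^2T,$$
*even against oblivious opponents.*

*Proof.* Give each scale $b=C_1L^2$ gadgets, where $C_1$ is a large integer constant. Put $d=Lb$ and $k=\lfloor T/(8d)\rfloor\ge2$. All $d$ gadgets fit in the first half of the horizon. Let $q_1,\dots,q_d$ be their price paths.

A symbol specifies independent multipliers for its scale's gadgets, equal to $0,1,-1$ with probabilities $1/2,1/4,1/4$. Write $\zeta_i(r)$ for the multiplier of gadget $i$ in round $r$, and $\zeta_i^+(r)$ for its multiplier in the next block.

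For a schedule $x$, put $z_i=\langle x,q_i\rangle/(\theta\|q\|_1)\in[-1,1]$. Then
$$\langle x,p_r\rangle=\theta\|q\|_1\sum_iz_i\zeta_i(r).$$
Conversely, every $z\in[-1,1]^d$ is realized in expectation by a random legal schedule. Round the vector $\theta\sum_iz_i\operatorname{sign}(q_i)$, and acquire $V$ shares in the unused periods. Any swap changes the quadratic term of (1) by at most $|\alpha|\theta^2T$.

For a time $s$, consider replacing $z_i$ by $-\zeta_i^+(s)$ whenever $\zeta_i(s)=0$. In units of $\theta\|q\|_1$, its linear gain in round $r$ is
$$\Gamma(z,s,r)=\sum_{i:\,\zeta_i(s)=0}\big(z_i+\zeta_i^+(s)\big)\zeta_i(r).$$
Say that $x$ *passes at $s$* if $\Gamma(z,s,r)\ge b/12$ for every $r$ with $s<r\le R$. Apply the replacement at each schedule's stamp, and leave unstamped schedules unchanged.

Fix $s$. Condition on all multipliers through round $s$ and on the schedule $x_{s+1}$. Except with probability $Le^{-b/18}$, every scale has at least $b/3$ idle gadgets at time $s$.

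For each $r>s$, the summands of $\Gamma$ are then independent, lie in $[-2,2]$, and have nonnegative means. At the scale supplied by (∗), each has mean $1/2$. The total mean is thus at least $b/6$. Hoeffding's inequality and a union bound over $r$ show that $x_{s+1}$ fails the test at $s$ with probability at most
$$Le^{-b/18}+2^Le^{-b/(1152L)}\le\frac1{100L}.$$

If it passes, its stamp is at most $s$, so the swap gains at least $b/12$ in round $s+1$. Otherwise the swap loses at most $2d$. The expected gain is at least $b/24$.

By (5), $b\|q\|_1\ge TP_k/(32L)$. Together with $k\ge T/(16C_1L^3)$, this proves the theorem. ∎

## 6 How Many Rounds Are Needed

Under slack limits, the two sides meet.

**Theorem 6.1.** *Suppose the limits are slack, $R\ge C$, $T\ge256L^2$ and $\eta(L)\ge C\alpha$. Then*
$$c_0\,\frac{TW^2}\alpha\Big(\frac1L+\frac{\kappa T}{L^3}\Big)^2\ \le\ \mathrm{SR}(R)\ \le\ C(\log L)^{42}\,\frac{TW^2}\alpha\Big(\frac1L+\frac{\kappa T}{L^3}\Big)^2.$$

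*Proof.* The condition $\eta(L)\ge C\alpha$ absorbs the rounding term in Theorem 5.1. For the upper bound, apply Theorem 4.1 with $N=\lfloor c_0L/\log^7L\rfloor$. Then $\alpha\le\eta(N)\le C(\log L)^{21}\eta(L)$, so the quadratic term dominates up to a constant. ∎

To express accuracy in relative terms, we fix a cost scale $\Delta$.

- Under slack limits, let $\Delta=TP^2/\alpha$. By the proof of Theorem 4.1, best responding to the wrong price path loses at most $3\Delta$.
- Under common limits, let $\Delta=\theta TP$. All costs then lie in an interval of length $O(\Delta)$.

Let $R^*(\varepsilon)$ be the least $R$ with $\mathrm{SR}(R)\le\varepsilon\Delta$. Tildes below hide powers of $\log(1/\varepsilon)$.

**Corollary 6.2.** *Fix $\kappa>0$ and a sufficiently small $\varepsilon>0$. The following hold for all $T$ sufficiently large in terms of $\kappa$ and $\varepsilon$.*

1. *If $\kappa<2$ and the limits are slack, then $R^*(\varepsilon)=\exp(\tilde\Theta(\varepsilon^{-1/6}))$.*
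2. *If the limits are common and $|V|\le\theta T/2$, then*
$$\exp(\Omega(\varepsilon^{-1/4}))\le R^*(\varepsilon)\le\exp(\tilde O(\varepsilon^{-1/3})).$$

*Proof.* For fixed $N$, we have $\eta(N)/P\to N^{-3}$ as $T\to\infty$. After division by $\Delta$, Theorems 4.1 and 5.1 give the bounds $O(N^{-6})+o(1)$ and $\Omega(L^{-6})-o(1)$ in the first case. In the second case, Theorems 4.1 and 5.2 give $O(N^{-3})+o(1)$ and $\Omega(L^{-4})-o(1)$. Solving for $N$ and $L$ proves both statements. ∎

**Remark 6.3 (Absolute Accuracy).** Take two players with $\kappa=2$, $\theta=W=1$ and $V=0$. For large $T$, Theorem 5.2 gives $\mathrm{SR}(R)>1$ for all $R\le\exp(c_0T^{1/3})$. Thus even constant absolute accuracy needs superpolynomially many rounds in $T$. In particular, the accuracy in the exponent of the swap regret bound in Appendix A of [12] must be read relative to the range of costs.

## 7 Limitations and Future Work

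Our bounds match under slack limits, but under common limits the exponent remains between $1/4$ and $1/3$. The upper bounds rely on the minimax theorem and on high-dimensional densities, and we do not know whether they can be attained with polynomial work per round. Finally, the lower bounds concern guarantees against arbitrary opponents. They leave room for dynamics that reach a correlated equilibrium of the trading game faster when every player follows them.
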